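# Finding the Optimum Subspace: Tractable in the Spectral Norm, Hard in Every Other Schatten Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the *optimum subspace*, the benchmark against which Ando and Lee (2001) analyze Latent Semantic Indexing (LSI). It is defined by a non-convex minimization over subspaces of all dimensions, and we ask whether it can be found even when the true document similarities are known. We first solve the problem in the spectral norm used in its definition. We determine the dimension of the optimum subspace, give a formula for its error, and attain that error to any accuracy in polynomial time. We then show that this norm is exceptional. In every other Schatten norm, including the Frobenius norm, the minimum error is NP-hard to approximate within some constant factor. This holds even for single-topic documents spread almost uniformly over topics.

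## 1 Introduction

**Background.** LSI (Deerwester et al., 1990) and Iterative Residual Rescaling (IRR; Ando, 2000) represent documents by projecting their term vectors onto a subspace. To judge such methods, Ando and Lee (2001) posit a matrix of true similarities and single out the subspace whose projected inner products come closest to it. Their theorems are expressed through this optimum subspace, its dimension, and its error.

Their paper does not say how to obtain any of the three. The question has content because a labelled test collection supplies the true similarities. If the optimum could be computed, one could separate the error due to LSI or IRR from the error that no projection can avoid. The singular value decomposition (SVD) does not do this, since the optimum subspace need not be spanned by singular vectors.

**Contributions.** We settle the question for all Schatten norms. In the spectral norm, an error bound turns out to be equivalent to two quadratic forms being nonnegative on a common subspace of known dimension. Combined with a max-min principle of Karow, this yields an exact solution. It also shows that the benchmark itself can discard minority topics.

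For every finite Schatten exponent, we rule out a polynomial-time approximation scheme unless P = NP. A single construction handles all exponents. The problem is also NP-hard when error is measured by the largest entry. Our results are theoretical, and full proofs appear in the appendix.

**Notational conventions.** Matrices are real. We write $\|\cdot\|_2$ for the spectral norm and $\|\cdot\|_{(p)}$ for the Schatten $p$-norm, the $\ell_p$ norm of the singular values. The eigenvalues of a symmetric matrix are $\lambda_1\ge\lambda_2\ge\cdots$, with $\lambda_i=-\infty$ when $i$ exceeds the order. The numbers of positive and negative eigenvalues are $n_+$ and $n_-$, and $\preceq$ is the semidefinite order. A *reflection* is a symmetric orthogonal matrix, that is, a matrix $2P-I$ with $P$ an orthogonal projection. Running times count bit operations on rational input.

## 2 Analyzing the optimum subspace

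### 2.1 The problem

Let $D$ be an $m$-by-$n$ term-document matrix, and put $G=D^TD$. Each document has a unit vector of relevance scores over $k<n$ topics. The true similarity matrix $S$ is the Gram matrix of these vectors. For single-topic documents, $S$ consists of diagonal blocks of ones, and its nonzero eigenvalues are the topic sizes. The theorems of this section use only that $S\succeq0$ and $\operatorname{rank}S\le k$.

For a subspace $\mathcal X$ with orthogonal projection $P_{\mathcal X}$, define
$$\operatorname{diff}(\mathcal X)=S-D^TP_{\mathcal X}D,\qquad \epsilon_{opt}=\min_{\mathcal X\subseteq\operatorname{range}(D)}\|\operatorname{diff}(\mathcal X)\|_2 .$$
We call $\|\operatorname{diff}(\mathcal X)\|_2$ the *error* of $\mathcal X$. The optimum subspace is a minimizer of least dimension, and $h$ denotes that dimension.

### 2.2 Dimensionality

Let $r(\epsilon)$ be the number of eigenvalues of $S$ greater than $\epsilon$. A rank argument shows that error $\epsilon$ requires $r(\epsilon)$ dimensions. Our first result is that further dimensions never help, whatever $D$ is.

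**Theorem 2.1.** *Every subspace of error at most $\epsilon$ contains a subspace of dimension exactly $r(\epsilon)$ and error at most $\epsilon$. Hence*
$$h=r(\epsilon_{opt})\le k,$$
*and the least error among subspaces of $\operatorname{range}(D)$ of dimension at most $\ell$ is $\max\{\epsilon_{opt},\lambda_{\ell+1}(S)\}$.*

For single-topic documents, then, $h$ counts the topics with more than $\epsilon_{opt}$ documents.

As an illustration, suppose each document is a unit vector with squared weight $1-\vartheta$ on a term belonging to its topic and $\vartheta$ on a term of its own, where $0<\vartheta<1$. Then $G=(1-\vartheta)S+\vartheta I$. Let $n_1$ be the largest topic size. Since $D^TP_{\mathcal X}D\preceq G$, every subspace has error at least $\vartheta(n_1-1)$, and rank-$k$ LSI attains this value.

For the topic sizes $(46,4)$ that appear in Ando and Lee's experiments, the optimum subspace is therefore a line once $\vartheta\ge4/45$. Yet rank-2 LSI reproduces every cosine exactly. Non-uniformity can thus affect the benchmark as well as the methods measured against it.

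### 2.3 The optimum error

Call a real number $\theta$ *admissible* if $\theta\ne0$ and $G+2\theta I$ is invertible. For such $\theta$, let
$$M(\theta)=S^2-(S+\theta I)\,G\,(G+2\theta I)^{-1}(S+\theta I),$$
and let $\nu(\theta)$ count the nonzero singular values $\sigma$ of $D$ with $\sigma^2+2\theta<0$.

**Theorem 2.2.** $\displaystyle \epsilon_{opt}^2=\sup_{\theta\text{ admissible}}\lambda_{\nu(\theta)+1}\big(M(\theta)\big).$

Each $\theta$ thus certifies a lower bound on the error of every subspace of $\operatorname{range}(D)$, and these certificates leave no gap.

For example, take two topics of sizes $n_1>n_2$, and let each document of topic $t$ be $\sqrt2\,e_t$. The formula gives $\epsilon_{opt}=\sqrt{n_1n_2}$, attained by the line through $e_1+e_2$. Every subspace spanned by left singular vectors has error $n_1$.

**Theorem 2.3.** *Given $S$, $D$ and $\epsilon\ge0$, one can decide in polynomial time whether $\epsilon_{opt}\le\epsilon$. Given $\delta>0$, one can compute a rational basis of a subspace of $\operatorname{range}(D)$ with dimension at most $h$ and error at most $\epsilon_{opt}+\delta$, in time polynomial in the input size and $\log(1/\delta)$.*

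The same argument gives a minimax identity when subspaces may leave $\operatorname{range}(D)$ and there is room to do so.

**Theorem 2.4.** *If $m\ge\operatorname{rank}(D)+k$, then*
$$\min_{\mathcal X\subseteq\mathbb R^m}\ \max_{|x|=1}|\operatorname{diff}(\mathcal X)x|=\max_{|x|=1}\ \min_{\mathcal X\subseteq\mathbb R^m}|\operatorname{diff}(\mathcal X)x| .$$

One may read $x$ as a query formed from weighted documents, with true scores $Sx$. In the worst case, a single subspace then does as well as choosing a new subspace for each query.

## 3 Changing the norm

### 3.1 Schatten norms

The truncated SVD is a best low-rank approximation in all Schatten norms at once, so one might expect the choice of norm to matter little here. In fact it determines the complexity.

**Theorem 3.1.** *For every $1\le p<\infty$ and $\kappa>1$, there is a $\delta>0$ such that approximating*
$$\min_{\mathcal X\subseteq\operatorname{range}(D)}\|\operatorname{diff}(\mathcal X)\|_{(p)}$$
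*within a factor $1+\delta$ is NP-hard. This holds for single-topic documents whose topic sizes are within a factor $\kappa$ of one another.*

The proof starts from $S=G/2$ with $D$ square and invertible. There $|\det\operatorname{diff}(\mathcal X)|$ is the same for all subspaces, and we arrange for a large family of them to tie for the minimum. A small perturbation of $S$ breaks the tie. For every finite $p$ it does so through the same second-order term, in which we encode Max-Cut. The spectral norm is not differentiable at the tied solutions, so this expansion does not apply to it.

### 3.2 The largest entry

Ando and Lee pass from inner products to cosines through a bound on the entries of $\operatorname{diff}(\mathcal X)$. Minimizing that bound directly is also hard.

**Theorem 3.2.** *It is NP-hard to decide whether some $\mathcal X\subseteq\operatorname{range}(D)$ makes all entries of $\operatorname{diff}(\mathcal X)$ at most $1/2$ in magnitude. This holds for single-topic documents with nonnegative unit term vectors.*

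### 3.3 Related work: matrix nearness problems

When $S=G$, the dimension-constrained problem is classical low-rank approximation. Floater et al. (2021) characterize its optimal subspaces in the spectral norm, using a determinant identity related to the inertia identity below. Friedland and Torokhti (2007) and Sou and Rantzer (2012) minimize $\|A-BXC\|$ over all low-rank $X$, in the Frobenius and spectral norms respectively. Their unknown is not required to be a projection. Ando's thesis (2001) develops the present framework further; we have not had access to its full text.

Our main tool for Section 2 is due to Karow. It states that $\min_{t\in[0,1]}\lambda_r((1-t)A_0+tA_1)$ is the best common lower bound for the two forms on an $r$-dimensional subspace. The case $r=1$ is the lemma of Yuan (1990), and Li and Sze (2008) prove a related result for higher-rank numerical ranges. We include a proof because we need an algorithmic version. Theorem 2.2 resembles in form the real stability radius formula of Qiu et al. (1995).

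The closest hardness results concern quadratic objectives. Lai, Lim and Ye (2024) exclude a fully polynomial approximation scheme for general quadratics in a projection matrix. Briët, Regev and Saket (2017) prove constant-factor hardness for the non-commutative Grothendieck problem. NP-hardness has recently been shown for the unbalanced Procrustes problem (Shu, 2026) and for orthogonal trace minimization with a linear term (arXiv:2612.06647). These results do not cover the objective $\|S-D^TPD\|$. Theorem 3.1 gives a constant-factor gap for it, including the non-quadratic cases $p\ne2$. Our use of expanding group representations follows the quantum expander construction of Harrow (2008).

## 4 Conclusion

We have obtained three main results. First, the optimum subspace has one dimension for each eigenvalue of $S$ above the optimum error. Second, that error has an exact formula and can be attained to any accuracy in polynomial time, so the benchmark is computable on labelled collections. Third, unless P = NP, the spectral norm is the only Schatten norm that admits even an approximation scheme. We leave open the best achievable approximation factor for finite $p$.

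## References

R. K. Ando. 2000. Latent semantic space: Iterative scaling improves precision of inter-document similarity measurement. *SIGIR*.

R. K. Ando. 2001. *The Document Representation Problem: An Analysis of LSI and Iterative Residual Rescaling*. Ph.D. thesis, Cornell University.

R. K. Ando and L. Lee. 2001. Iterative Residual Rescaling: An analysis and generalization of LSI. *SIGIR*, 154–162.

arXiv:2612.06647. 2026. A rank-one linear term makes orthogonal trace minimization NP-hard.

S. Basu, R. Pollack and M.-F. Roy. 2006. *Algorithms in Real Algebraic Geometry*. Springer.

P. Berman and M. Karpinski. 1999. On some tighter inapproximability results. *ICALP*.

J. Briët, O. Regev and R. Saket. 2017. Tight hardness of the non-commutative Grothendieck problem. *Theory of Computing* 13.

S. Deerwester, S. Dumais, G. Furnas, T. Landauer and R. Harshman. 1990. Indexing by latent semantic analysis. *JASIS* 41.

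M. Floater, C. Manni, E. Sande and H. Speleers. 2021. Best low-rank approximations and Kolmogorov n-widths. arXiv:2007.13196.

S. Friedland and A. Torokhti. 2007. Generalized rank-constrained matrix approximations. *SIAM J. Matrix Anal. Appl.* 29.

A. Harrow. 2008. Quantum expanders from any classical Cayley graph expander. *Quantum Inf. Comput.* 8.

E. Haynsworth. 1968. Determination of the inertia of a partitioned Hermitian matrix. *Linear Algebra Appl.* 1.

M. Karow. A max-min-principle for pairs of Hermitian matrices. Abstract, TU Berlin, www3.math.tu-berlin.de/numerik/trunk/abstracts8/karow.pdf.

R. Karp. 1972. Reducibility among combinatorial problems. In *Complexity of Computer Computations*.

Z. Lai, L.-H. Lim and K. Ye. 2024. Grassmannian optimization is NP-hard. arXiv:2406.19377.

C.-K. Li and N.-S. Sze. 2008. Canonical forms, higher rank numerical ranges, totally isotropic subspaces, and matrix equations. *Proc. AMS* 136.

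A. Lubotzky. 1994. *Discrete Groups, Expanding Graphs and Invariant Measures*. Birkhäuser.

L. Qiu, B. Bernhardsson, A. Rantzer, E. Davison, P. Young and J. Doyle. 1995. A formula for computation of the real stability radius. *Automatica* 31.

K. Shu. 2026. The unbalanced Procrustes problem is NP-hard. arXiv:2612.01913.

K. C. Sou and A. Rantzer. 2012. On generalized matrix approximation problem in the spectral norm. *Linear Algebra Appl.* 436.

Y. Yuan. 1990. On a subproblem of trust region algorithms for constrained optimization. *Math. Programming* 47.

## A Appendix

We repeatedly use inertia additivity (Haynsworth, 1968). If $A$ and $B$ are symmetric and $A$ is invertible, then
$$n_\pm\begin{pmatrix}A&C^T\\C&B\end{pmatrix}=n_\pm(A)+n_\pm(B-CA^{-1}C^T).$$
We also use the fact that $n_+$ and $n_-$ cannot increase on passing to a limit.

**Notational conventions.** Call $\epsilon>0$ *regular* if it is not an eigenvalue of $S$. For regular $\epsilon$, write $r=r(\epsilon)$ and
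$$H_0=I-D(S+\epsilon I)^{-1}D^T,\qquad H_1=D(S-\epsilon I)^{-1}D^T-I,\qquad H_t=(1-t)H_0+tH_1 .$$

### A.1 Proof of Theorem 2.1

**Lemma A.1.** *Let $\epsilon$ be regular and $Y=D^TP_{\mathcal X}D$.*

*(a) $Y\preceq S+\epsilon I$ if and only if the form $H_0$ is nonnegative on $\mathcal X$.*

*(b) $Y\succeq S-\epsilon I$ if and only if $H_1$ is nonnegative on some $r$-dimensional subspace of $\mathcal X$.*

*Proof.* Let the $\ell$ columns of $B$ be an orthonormal basis of $\mathcal X$, and put $C=B^TD$, so that $Y=C^TC$. For invertible symmetric $A$, the two Schur complements of $\left(\begin{smallmatrix}A&C^T\\C&I\end{smallmatrix}\right)$ give
$$n_\pm(I_\ell)+n_\pm(A-Y)=n_\pm(A)+n_\pm(I_\ell-CA^{-1}C^T).$$
With $A=S+\epsilon I$ we get $n_-(S+\epsilon I-Y)=n_-(B^TH_0B)$, which is (a). With $A=S-\epsilon I$ we get
$$\ell-n_-(B^TH_1B)=r-n_+(S-\epsilon I-Y).$$
The left side is the largest dimension of a subspace of $\mathcal X$ on which $H_1$ is nonnegative. This gives (b). ∎

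Suppose $\mathcal X$ has error at most $\epsilon$. If $\epsilon$ is regular, both forms are nonnegative on the $r$-dimensional subspace supplied by (b). By the lemma, that subspace has error at most $\epsilon$.

Otherwise, take regular $\epsilon_j\downarrow\epsilon$ with $r(\epsilon_j)=r(\epsilon)$, and pass to a convergent subsequence of the resulting projections. The remaining claims follow because $r(\epsilon)\le\ell$ is equivalent to $\epsilon\ge\lambda_{\ell+1}(S)$. ∎

### A.2 Common subspace theorem

The existence statement below is a form of Karow's principle.

**Theorem A.2.** *Let $A_t=(1-t)A_0+tA_1$ be symmetric of order $a$, with $n_-(A_t)\le a-r$ for all $t\in[0,1]$. Then $A_0$ and $A_1$ are nonnegative on a common $r$-dimensional subspace. For rational input and $\gamma>0$, one can compute in polynomial time a rational basis of an $r$-dimensional subspace on which $A_0+\gamma I$ and $A_1+\gamma I$ are positive definite.*

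*Proof.* Let $N=\operatorname{diag}(1,\dots,a)$ and $B_t=A_t+\zeta(tI+N)$, where $0<\zeta\le\gamma/(a+1)$. For $t\in[0,1]$ we have $n_+(B_t)\ge r$ and $B_t\preceq A_t+\gamma I$.

Choose $\zeta$ so that $\det B_t$ has $a$ distinct complex roots, none equal to 0 or 1. This requires the product of its leading coefficient, its discriminant, and its values at 0 and 1 to be nonzero. That product is a polynomial in $\zeta$ of degree $O(a^2)$. It does not vanish identically, since $B_t/\zeta\to tI+N$ as $\zeta\to\infty$. So one of $O(a^2)$ trial values works.

Put $\dot B=B_1-B_0$, and choose a null vector $v_\tau$ of $B_\tau$ for each root $\tau$. These are eigenvectors of $-\dot B^{-1}B_0$ for distinct eigenvalues, so they form a basis of $\mathbb C^a$. From $B_tv_\tau=(t-\tau)\dot Bv_\tau$ and symmetry,
$$v_\tau^TB_tv_{\tau'}=0\quad(\tau\ne\tau'),\qquad v_\tau^TB_tv_\tau=c_\tau(t-\tau),\quad c_\tau\ne0 .$$
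For real $\tau$, take $v_\tau$ real and scale it so that $c_\tau=\pm1$. We collect real vectors on which $B_t$ is positive for all $t\in[0,1]$.

1. For each non-real pair $\tau,\bar\tau$, scale so that $c_\tau=i/\operatorname{Im}\tau$ and $v_{\bar\tau}=\bar v_\tau$. For every real $t$, the form equals $2$ at $v_\tau+\bar v_\tau$ and $-2$ at $i(v_\tau-\bar v_\tau)$. The pair therefore contributes exactly one to $n_+(B_t)$. Collect $v_\tau+\bar v_\tau$.
2. For a real root outside $[0,1]$, collect $v_\tau$ if $c_\tau(t-\tau)>0$ on $[0,1]$.
3. Call a root in $(0,1)$ *rising* if $c_\tau=1$ and *falling* otherwise. Scan from left to right, matching each falling root $\tau'$ to an unmatched rising root $\tau<\tau'$ whenever one exists. For each match collect $v_\tau+v_{\tau'}$, where the form equals $\tau'-\tau>0$.

Let $t^*$ lie just to the right of the last unmatched falling root, or let $t^*=0$ if there is none. Every rising root left of $t^*$ is matched on that side. Every falling root right of $t^*$ is matched, necessarily on its own side. These are exactly the roots in $(0,1)$ that contribute to $n_+(B_{t^*})$, and each matched pair contains one of them.

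We have therefore collected $n_+(B_{t^*})\ge r$ vectors. They are mutually orthogonal for every $B_t$, so any $r$ of them span a subspace on which $B_0$ and $B_1$ are positive definite. Letting $\gamma\to0$ and using compactness proves the first claim.

For the algorithm, take each $v_\tau$ before scaling to be a nonzero column of the adjugate of $B_\tau$. A collected vector then involves at most two roots of a rational polynomial of polynomial size, and at most two further square roots. Its entries and its two form values are algebraic numbers of polynomial degree and logarithmic height. Such numbers can be approximated to polynomially many bits in polynomial time, and when nonzero their magnitudes lie between $2^{-\mathrm{poly}}$ and $2^{\mathrm{poly}}$ (Basu et al., 2006). Both restricted forms are diagonal in the collected basis, so rounding to polynomially many bits keeps them positive definite. ∎

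### A.3 Proof of Theorem 2.2

Choose orthonormal coordinates on $\operatorname{range}(D)$, so that $D$ is $a$-by-$n$ and all subspaces of $\mathbb R^a$ are allowed. For admissible $\theta$, put $C=DD^T+2\theta I$. Then
$$\nu(\theta)=n_-(C),\qquad M(\theta)=S^2-(S+\theta I)D^TC^{-1}D(S+\theta I).$$
Let $\rho$ be the supremum in the theorem. As $\theta\downarrow0$, $M(\theta)$ tends to $S(I-P_{\operatorname{range}(G)})S\succeq0$, so $\rho\ge0$.

For any subspace, set $W=P_{\mathcal X}D-C^{-1}D(S+\theta I)$. Expanding and using $P_{\mathcal X}^2=P_{\mathcal X}$ gives
$$\operatorname{diff}(\mathcal X)^2=M(\theta)+W^TCW.\tag{1}$$
The last term is nonnegative on a subspace of codimension at most $\nu(\theta)$. By the Courant–Fischer theorem, $\lambda_{\nu(\theta)+1}(M(\theta))\le\|\operatorname{diff}(\mathcal X)\|_2^2$. Thus $\rho\le\epsilon_{opt}^2$.

For the converse, consider
$$Q(\theta)=\begin{pmatrix}S^2-\epsilon^2I&(S+\theta I)D^T\\ D(S+\theta I)&DD^T+2\theta I\end{pmatrix}.$$
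Eliminating the lower block gives $n_+(Q(\theta))=a-\nu(\theta)+n_+(M(\theta)-\epsilon^2I)$. Hence, for every $\epsilon\ge0$,
$$\lambda_{\nu(\theta)+1}(M(\theta))\le\epsilon^2\iff n_+(Q(\theta))\le a.\tag{2}$$

Now let $\epsilon$ be regular, and put $\alpha_\pm=(\theta\pm\epsilon)^2/(2\epsilon)$. Then $\alpha_+-\alpha_-=2\theta$ and
$$\frac{(z+\theta)^2}{z^2-\epsilon^2}=1+\frac{\alpha_+}{z-\epsilon}-\frac{\alpha_-}{z+\epsilon}.$$
So the Schur complement of the upper block is $-\alpha_+H_1-\alpha_-H_0$. The upper block has $r$ positive eigenvalues, which gives
$$n_+(Q(\theta))=r+n_-(H_{t(\theta)}),\qquad t(\theta)=\frac12+\frac{\theta\epsilon}{\theta^2+\epsilon^2}.\tag{3}$$
The function $t(\theta)$ increases from 0 to 1 on $[-\epsilon,\epsilon]$.

If $\epsilon^2>\rho$, then (2) and (3) give $n_-(H_t)\le a-r$ for all but finitely many $t\in[0,1]$, and hence for all of them. By Theorem A.2 and Lemma A.1, some subspace has error at most $\epsilon$. Let $\epsilon\downarrow\sqrt\rho$. ∎

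### A.4 Proofs of Theorems 2.3 and 2.4

*Theorem 2.3.* Let the $a$ columns of $T$ be a rational basis of $\operatorname{range}(D)$, scaled so that $T^TT\succeq I$. Form $Q(\theta)$ from the original $D$, and multiply it by $\operatorname{diag}(I,T)$ on the right and by the transpose on the left. The resulting rational pencil is congruent to the one in Section A.3.

By Theorem 2.2 and (2), $\epsilon_{opt}\le\epsilon$ exactly when this pencil has $n_+\le a$ for all but finitely many $\theta$. By Descartes' rule of signs, $n_+$ is determined by the signs of the coefficients of the characteristic polynomial. These coefficients are polynomials in $\theta$. Isolate the real roots of the nonzero ones, and test one rational point in each complementary interval. This decides the question in polynomial time.

Bisection now finds a regular rational $\epsilon\in[\epsilon_{opt},\epsilon_{opt}+\delta/2]$. By Lemma A.1, the pencil $T^TH_tT$ satisfies the hypothesis of Theorem A.2. For $0<\gamma<1$, we obtain a subspace $\mathcal X$ of dimension $r(\epsilon)\le h$ on which $H_0+\gamma I$ and $H_1+\gamma I$ are nonnegative.

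Apply Lemma A.1(a) to $D/\sqrt{1+\gamma}$ and Lemma A.1(b) to $D/\sqrt{1-\gamma}$. This yields
$$(1-\gamma)(S-\epsilon I)\preceq D^TP_{\mathcal X}D\preceq(1+\gamma)(S+\epsilon I).$$
The error is at most $\epsilon+\gamma(\operatorname{tr}S+\epsilon)$. Choose $\gamma$ to make the second term at most $\delta/2$. ∎

*Theorem 2.4.* Let $\epsilon_0$ be the right side, which is clearly at most the left side. Equations (1)–(3) also hold in $\mathbb R^m$, with $a=m$ and $\nu=n_-(C)$. For $\theta>0$ we have $C\succ0$, so (1) gives $x^TM(\theta)x\le\epsilon_0^2$ for every unit $x$.

Take a regular $\epsilon>\epsilon_0$. By (2) and (3), $n_-(H_t)\le m-r$ for $t\in(1/2,1]$. For $t\le1/2$ the same bound holds because $H_t=(1-2t)I$ on $\ker D^T$, whose dimension is at least $k\ge r$. Theorem A.2 and Lemma A.1 give a subspace of error at most $\epsilon$. Let $\epsilon\downarrow\epsilon_0$. ∎

### A.5 Second-order expansion theorem

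Fix $1\le p<\infty$ and a rational $\beta>0$. From here on, implied constants depend only on $p$ and $\beta$. In particular, they do not depend on the block size $s$. For matrices of order $s$, $3s$ or $6s$, put
$$\langle V,W\rangle=s^{-1}\operatorname{tr}(V^TW),\qquad |V|=\langle V,V\rangle^{1/2}.$$

Partition matrices of order $6s$ into $s$-by-$s$ blocks indexed by $1,2,3,-1,-2,-3$. Call the blocks $(a,-a)$ *paired*. Let $D_0$ be block diagonal with blocks $d_aI$, where $d_{\pm i}=(1+i\beta)^{\pm1}$ for $i=1,2,3$. Then $\det D_0=1$, and $d_ad_b=1$ only for $b=-a$.

The self-adjoint map
$$\Omega(V)=D_0VD_0-D_0^{-1}VD_0^{-1}$$
multiplies block $(a,b)$ by $d_ad_b-(d_ad_b)^{-1}$. It annihilates the paired blocks, and it has a bounded inverse on matrices whose paired blocks vanish.

A *swap* is a reflection
$$K=\begin{pmatrix}0&U\\U^T&0\end{pmatrix},\qquad U=\operatorname{diag}(U_1,U_2,U_3),\quad U_i\text{ orthogonal}.$$
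Every swap satisfies $D_0KD_0=K$.

Let $A,B$ be symmetric of order $3s$ with spectral norms $O(1)$, and set
$$\Lambda=\operatorname{diag}(A,B),\qquad \Lambda_\pm=D_0^{\pm1}\Lambda D_0^{\pm1},\qquad L=\Omega(\Lambda)=\Lambda_+-\Lambda_- .$$

**Theorem A.3.** *For $\eta>0$ below a constant independent of $s$, the minimum over all reflections $J$ satisfies*
$$\min_J\ s^{-1}\|D_0JD_0-\eta L\|_{(p)}^p=6+\eta^2\Big((p-1)|\Lambda_-|^2-p|\Lambda|^2-2\max_U\langle A,UBU^T\rangle\Big)+O(\eta^3),$$
*where $U$ ranges over the block diagonal orthogonal matrices above.*

*Proof.* Put $Z=D_0JD_0$, $E=Z-\eta L$, $\Xi=E-E^{-1}$, and $F(J)=s^{-1}\|E\|_{(p)}^p-6$.

*Step 1: estimates for all $J$.* For small $\eta$, the eigenvalues of $E$ are $\pm e^{t_j}$ with $t_j=O(1)$. The corresponding eigenvalues of $\Xi$ are $x_j=\pm2\sinh t_j$. Let $\phi(t)=e^{pt}-1-pt$ and $\Phi=s^{-1}\sum_j\phi(t_j)$.

Since $|\det Z|=1$, we have $\sum_jt_j=\log\det(I-\eta Z^{-1}L)$. Expand this logarithm and $E^{-1}$ in powers of $\eta$, noting that $D_0^{-1}LD_0^{-1}=\Omega(\Lambda_-)$:
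$$F(J)=\Phi-p\eta\langle J,\Omega(\Lambda_-)\rangle-\tfrac p2\eta^2\langle Z^{-1}LZ^{-1},L\rangle+O(\eta^3),\tag{4}$$
$$\Xi=\Omega(J)-\eta(L+Z^{-1}LZ^{-1})+O(\eta^2).\tag{5}$$
The remainder in (5) is bounded in spectral norm.

Because the $t_j$ are bounded, there is a constant $c>0$ with
$$\phi(t_j)\ge cx_j^2,\qquad \phi(t_j)=\tfrac{p^2}{8}x_j^2+O(|x_j|^3).$$
For $y=O(1)$, it follows that $\phi(t_j)\ge p\eta x_jy-2\eta^2y^2-O(\eta^3)$. Indeed, if $c|x_j|\ge p\eta|y|$, the first estimate suffices. Otherwise $x_j=O(\eta)$, and we complete the square in the second.

Let $\Psi$ be symmetric with $\|\Psi\|_2=O(1)$. Taking for $y$ its diagonal entries in an eigenbasis of $E$ and summing gives
$$\Phi\ge p\eta\langle\Xi,\Psi\rangle-2\eta^2|\Psi|^2-O(\eta^3).\tag{6}$$
Equality holds up to $O(\eta^3)$ if $\|\Xi-(4\eta/p)\Psi\|_2=O(\eta^2)$.

*Step 2: a lower bound near a swap.* Suppose $J=K+V$ with $K$ a swap and $|V|=O(\eta)$. Write $W'=KWK$ for any $W$. Since $KD_0=D_0^{-1}K$, we have $\Omega(W)'=-\Omega(W')$. Choose
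$$\Psi=\tfrac12(\Lambda_-+\Lambda_-'),\qquad T=\Omega(\Psi-\Lambda_-)=\tfrac12\Omega(\Lambda_-'-\Lambda_-),$$
where $\Lambda_\pm'$ means $(\Lambda_\pm)'$. Then $\Psi'=\Psi$, $T'=T$ and $\langle K,T\rangle=0$. The equation $J^2=I$ gives $V+V'=-KV^2$, so
$$\langle J,T\rangle=\tfrac12\langle V+V',T\rangle=O(|V|^2)=O(\eta^2).$$
Also $|Z^{-1}-K|=O(\eta)$, so $|Z^{-1}LZ^{-1}-L'|=O(\eta)$. Substituting (5) and (6) into (4), the terms linear in $J$ combine to $p\eta\langle J,T\rangle=O(\eta^3)$. What remains is
$$F(J)\ge-p\eta^2\big(\tfrac12\langle L,L'\rangle+2\langle L,\Psi\rangle\big)-2\eta^2|\Psi|^2-O(\eta^3).$$

Put $g=\langle\Lambda,\Lambda'\rangle=2\langle A,UBU^T\rangle$ and $w=\langle\Lambda_+,\Lambda_-'\rangle$. We have $\langle\Lambda_\pm,\Lambda_\pm'\rangle=g$ and $\langle\Lambda_+,\Lambda_-\rangle=|\Lambda|^2$. Therefore
$$\tfrac12\langle L,L'\rangle=g-w,\qquad 2\langle L,\Psi\rangle=|\Lambda|^2+w-|\Lambda_-|^2-g,\qquad 2|\Psi|^2=|\Lambda_-|^2+g,$$
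and so
$$F(J)\ge\eta^2\big((p-1)|\Lambda_-|^2-p|\Lambda|^2-g\big)-O(\eta^3).\tag{7}$$

*Step 3: the bound is attained near every swap.* Given $K$, the matrix $\eta(L+L'+4\Psi/p)$ is symmetric, is fixed by the prime operation, and has zero paired blocks. Let $V_0$ be its unique preimage under $\Omega$ with zero paired blocks. Then $V_0$ is symmetric, $\|V_0\|_2=O(\eta)$, and $V_0'=-V_0$ by uniqueness.

Thus $(K+V_0)^2=I+V_0^2$, and
$$J=(K+V_0)(I+V_0^2)^{-1/2}$$
is a reflection within $O(\eta^2)$ of $K+V_0$ in spectral norm. By (5), it satisfies the condition for equality in (6). It therefore attains (7) up to $O(\eta^3)$.

*Step 4: every minimizer is near a swap.* Let $J$ minimize $F$. Step 3 gives $F(J)\le O(\eta^2)$. Let $\xi$ be the norm $|\cdot|$ of the unpaired part of $J$. By (4),
$$c|\Xi|^2\le\Phi\le O(\eta\xi+\eta^2).$$
By (5), $\xi=O(|\Xi|+\eta)$. Together these give $\xi=O(\eta)$.

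Since $J$ is orthogonal, the singular values $\sigma_j$ of its block $(i,-i)$ are at most 1, and
$$s^{-1}\sum_j(1-\sigma_j)^2\le s^{-1}\sum_j(1-\sigma_j^2)\le\xi^2 .$$
Taking $U_i$ to be an orthogonal polar factor of this block gives a swap with $|J-K|=O(\eta)$. So (7) applies to $J$. Step 3, applied to a swap maximizing $g$, gives the matching upper bound. ∎

### A.6 Proof of Theorem 3.1

We use two published facts.

- There is an absolute $c_1>0$ such that estimating the maximum cut of a 3-regular $N$-vertex graph within $c_1N$ is NP-hard (Berman and Karpinski, 1999).
- For primes $q$, the generators $g_1=\left(\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right)$ and $g_2=\left(\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right)$ make the groups $\mathrm{SL}_2(\mathbb F_q)$ an expander family, by Selberg's theorem (Lubotzky, 1994, §4.4). Equivalently, there is an absolute $c_2$ such that, in every orthogonal representation, each vector $v$ is within $c_2\max_j|g_jv-v|$ of its group average.

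*Encoding the graph.* Add isolated vertices to a 3-regular graph until its order $N$ is a power of two. This at most doubles the order. Let $\mathcal E$ be the edge set and $\mathrm{mc}$ the maximum cut. Choose a prime $q$ with $N<q<2N$, and put $s=N(q+1)$. Index $\mathbb R^s$ by pairs consisting of a vertex and a point of the projective line over $\mathbb F_q$.

Let $R_1,R_2$ be the permutation matrices by which $g_1,g_2$ act on the second index. The map $x\mapsto-1/x$ is an involution, so $R_2$ is symmetric. Extend an $N$-by-$N$ Hadamard matrix by columns of ones to an $N$-by-$(q+1)$ matrix $(z_{ix})$, and let $R_3=\operatorname{diag}(z_{ix})$. Let $\Gamma$ be the graph's adjacency matrix tensored with $I_{q+1}$, so that $\|\Gamma\|_2\le3$.

For a small rational constant $\gamma>0$, put
$$A=\begin{pmatrix}-\gamma\Gamma&I&I\\I&R_2&R_1\\I&R_1^T&R_3\end{pmatrix},\qquad B=\begin{pmatrix}\Gamma&I&I\\I&R_2&R_1\\I&R_1^T&R_3\end{pmatrix}.$$
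We may assume $N\ge\gamma^{-2}$. We claim that
$$\max_U\langle A,UBU^T\rangle=8+\frac{2\gamma}{N}(2\,\mathrm{mc}-|\mathcal E|)+O(\gamma^2).\tag{8}$$

The eight blocks shared by $A$ and $B$ are orthogonal, so
$$\langle A,UBU^T\rangle=8-\pi-\gamma\langle\Gamma,U_1\Gamma U_1^T\rangle,\qquad \pi=\tfrac12\sum_{(i,j)\ne(1,1)}|B_{ij}-U_iB_{ij}U_j^T|^2 .$$
For $\Sigma_y=\operatorname{diag}(y)\otimes I_{q+1}$ we have
$$\langle\Gamma,\Sigma_y\Gamma\Sigma_y\rangle=\frac2N\sum_{\{i,j\}\in\mathcal E}y_iy_j .$$
This is affine in each $y_i$. Its minimum over $[-1,1]^N$ is thus attained at a sign vector and equals $\frac2N(|\mathcal E|-2\,\mathrm{mc})$. Setting every $U_i$ to the corresponding $\Sigma_y$ makes $\pi=0$, which proves the lower bound in (8).

For the upper bound, take any $U$. The identity blocks give $|U_i-U_1|=O(\sqrt\pi)$. The other blocks then give $|R_jU_1-U_1R_j|=O(\sqrt\pi)$ for $j=1,2,3$. Apply the expander fact to the conjugation action on $s$-by-$s$ matrices. It puts $U_1$ within $O(\sqrt\pi)$ of its group average.

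The action on the projective line is 2-transitive, so this average has the form
$$W\otimes(I-\Pi)+\widetilde W\otimes\Pi,$$
where $\Pi$ projects onto constant vectors. As an average of orthogonal matrices it is a contraction, so $\|W\|_2,\|\widetilde W\|_2\le1$. Then $|(\widetilde W-W)\otimes\Pi|\le2/\sqrt{q+1}$, and hence
$$|U_1-W\otimes I|=O(\sqrt\pi+\gamma).$$

Distinct rows of $(z_{ix})$ differ in $N/2$ places. With $y_i=W_{ii}\in[-1,1]$, this gives
$$|R_3(W\otimes I)-(W\otimes I)R_3|^2=\frac{2N}{s}\sum_{i\ne j}W_{ij}^2\ \ge\ \frac1N\sum_{i\ne j}W_{ij}^2=|W\otimes I-\Sigma_y|^2 .$$
Consequently $|U_1-\Sigma_y|=O(\sqrt\pi+\gamma)$, and
$$\langle A,UBU^T\rangle\le8+\frac{2\gamma}N(2\,\mathrm{mc}-|\mathcal E|)-\pi+O(\gamma\sqrt\pi+\gamma^2).$$
Since $-\pi+O(\gamma\sqrt\pi)\le O(\gamma^2)$, this proves (8).

*The gap.* Set $\eta=\gamma^2$ and $S_0=(D_0^2+\eta L)/2$. For $J=2P-I$,
$$S_0-D_0PD_0=-\tfrac12(D_0JD_0-\eta L).$$
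Let $\omega=\min_P\|S_0-D_0PD_0\|_{(p)}$. Theorem A.3 and (8) give
$$2^ps^{-1}\omega^p=c^*-8\gamma^5\,\frac{\mathrm{mc}}N+O(\gamma^6),$$
where
$$c^*=6+\gamma^4\big((p-1)|\Lambda_-|^2-p|\Lambda|^2-16+4\gamma|\mathcal E|/N\big)$$
is known from the input. An estimate of $\omega$ within a factor $1+O(\gamma^6)$ therefore determines $\mathrm{mc}$ within $O(\gamma N)$. For a small enough constant $\gamma$, this is NP-hard. Note also that $\omega=\Theta(s^{1/p})$.

*Passing to a collection.* Put $k=6s$, and write $S_0=Q\operatorname{diag}(\mu_1,\dots,\mu_k)Q^T$ with $Q$ orthogonal. By choosing first $\beta$ and then $\gamma$ small, we make all $\mu_t$ as close to $1/2$ as we wish. Choose a large constant $b\ge\gamma^{-6}$, and give topic $t$ exactly $n_t=\lceil b\mu_t\rceil\ge2$ single-topic documents. The topic sizes are then within a factor $\kappa$ of one another.

Let row $t$ of the $k$-by-$n$ matrix $C$ be the indicator of topic $t$ divided by $\sqrt{n_t}$. Then $CC^T=I$ and $S=C^T\operatorname{diag}(n_t)C$. With $D=\sqrt b\,D_0QC$, every projection $P$ on $\mathbb R^k=\operatorname{range}(D)$ satisfies
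$$S-D^TPD=b\,(QC)^T(S_0-D_0PD_0)(QC)+C^T\operatorname{diag}(n_t-b\mu_t)\,C .$$
The last term has Schatten $p$-norm at most $k^{1/p}$. The minimum for the collection is thus $b\,\omega\,(1+O(1/b))$.

Finally, compute the diagonalization and the entries of $D$ to sufficiently high inverse-polynomial accuracy. This takes polynomial time, keeps $D$ of full row rank, and adds a relative error $O(1/b)$. The theorem follows with $\delta=\gamma^6$. ∎

### A.7 Proof of Theorem 3.2

We reduce from Partition (Karp, 1972): given positive integers $a_1,\dots,a_N$, decide whether $\sum_i\sigma_ia_i=0$ for some signs $\sigma_i$.

Name the standard basis vectors of $\mathbb R^{2N+2}$ as $e_0,f_0,\dots,e_N,f_N$, and put $z=\sum_i(a_i^2+1)$. List the following nonnegative rational unit vectors:

1. all basis vectors;
2. $(3u+4u')/5$ for each pair of distinct basis vectors other than the pairs $\{e_i,f_i\}$;
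3. $2w/(z+1)$, where $w=\frac{z-1}2e_0+\sum_{i\ge1}(a_ie_i+f_i)$.

For each listed $v$, create two new topics and three documents equal to $v$. Put two documents in the first topic and one in the second. Then $k<n$, and $\operatorname{range}(D)$ is the whole space.

For a projection $P$, the entries of the deviation matrix among the copies of $v$ are $1-|Pv|^2$ and $-|Pv|^2$. By Cauchy–Schwarz, all other entries have magnitude at most $\max_v|Pv|^2$. So every entry has magnitude at most $1/2$ exactly when $|Pv|^2=1/2$ for all listed $v$. Equivalently, $v^TJv=0$ for all listed $v$, where $J=2P-I$.

The first two groups of conditions say precisely that $Je_i=\sigma_if_i$ and $Jf_i=\sigma_ie_i$ for some signs $\sigma_i$. The last condition then reads $w^TJw=2\sum_i\sigma_ia_i=0$. ∎
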